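# ON THE SIGNED KIEFER-WOLFOWITZ PROCESS IN SEVERAL VARIABLES: ARBITRARY DRIFTS AND EXPONENTIAL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The signed Kiefer-Wolfowitz process seeks the best level of a controlled variable by recording only which of two independent observations is the larger. We study it when there are $d$ controlled variables.

It is shown that concavity of the response does not restrict the pattern of these comparisons. Up to a positive factor, every smooth antisymmetric function of two points of a ball is the expected sign for some response whose quantiles are all strictly concave. Hence every smooth vector field is, up to such a factor, the drift of the process.

We then consider smooth responses on a scale of $k$ ordered grades. We assume that one level beats all others, that the drift points inward near the boundary, and that its length is at least $\varepsilon$ times the distance to that level. For $k\le3$ the process locates the level with $O(d^3\varepsilon^{-6})$ comparisons. For fixed $k\ge4$, $d\ge4$ and small $\varepsilon$, the best procedure needs $\varepsilon^{-\Theta(d)}$ comparisons in the worst case.

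Finally, for $d\ge4$ we give responses with concave quantiles for which the signed and the ordinary process seek the same point. Polynomially many numerical observations locate this point. Any procedure that sees only comparisons of fresh pairs needs at least $d^{d/40}$ of them.

## CHAPTER 1. INTRODUCTION AND REVIEW OF LITERATURE

### 1.1 Introduction

An experimenter can often say which of two outcomes is better without being able to measure either. Wilde [19] proposed running the Kiefer-Wolfowitz process [11] on such judgments. Johnson [10] developed the proposal for one controlled variable, and found that the signed and the ordinary process have variances of the same order. He also observed that they have different targets. The ordinary process seeks the largest mean, and the signed process seeks a level that wins against every other level.

Johnson's limit theorem assumes that the expected sign points toward the target. We ask whether the usual shape conditions on a response give anything of this kind in several variables, and what it costs to discard the magnitudes.

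Let $B_R$ be the closed ball of radius $R$ about the origin of $\mathbb R^d$. A *response* assigns to each level $x\in B_2$ the law of a real random variable $Y(x)$. Its mean is $M(x)$. For independent observations, put

$$\pi(x,x')=P[Y(x)>Y(x')]-P[Y(x)<Y(x')],\qquad h(x)=\nabla_x\pi(x,x')\big|_{x'=x}.$$

We call $\pi$ the *comparison function* and $h$ the *drift*. A level $\theta$ is the *winner* if $\pi(\theta,x)>0$ for all $x\ne\theta$.

**Definition (1.1):** Let $a>0$, $0<c\le1$ and $X_1\in B_1$, and let $\Pi$ be the projection on $B_1$. The *signed process* is

$$X_{t+1}=\Pi(X_t+aZ_t),\qquad Z_{t,i}=(2c)^{-1}\operatorname{sgn}\big(Y(X_t+ce_i)-Y(X_t-ce_i)\big),$$

where $i=1,\dots,d$ and all observations are fresh.

If the second derivatives of $\pi$ are bounded, Taylor's formula and antisymmetry give

$$|E(Z_t\mid X_t)-h(X_t)|=O(c\sqrt d),\qquad |Z_t|^2\le d/(4c^2). \tag{1.1}$$

**Definition (1.2):** A *sign procedure* chooses pairs of levels sequentially, possibly at random. For each pair it sees only the sign of the difference of two fresh observations. A procedure of any kind *locates* $\theta$ if its estimate satisfies $P[|\hat\theta-\theta|\le1/4]\ge1/2$.

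The letter $C$ denotes absolute constants, and $C_k$ denotes constants depending only on $k$. Both may change from line to line. Matrices are measured in the operator norm. "Smooth" means the restriction of an infinitely differentiable function.

### 1.2 Summary of Literature

Polynomial bounds for optimization from noisy comparisons were given by Jamieson, Nowak and Recht [9], by Cauwet and Teytaud [4], and, for nonconvex objectives, by El Bakkali and others [6]. In these papers the expected sign agrees with an underlying objective function. Ollivier and others [15] showed that the rank-based flow which selects a fixed best fraction of a population improves the corresponding quantile.

Comparisons of independent observations need not agree with any objective. Steinhaus and Trybuła [18] showed that they can be intransitive, and every finite tournament can be produced in this way (Moon and Moser [14], Akin [1]). Those constructions concern finitely many laws, with no shape condition connecting them.

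Our Theorem (2.1) prescribes the comparison function on a continuum of levels while keeping every quantile concave. Its nearest analogues are Debreu's theorem [5] on excess demand functions and McKelvey's theorem [12] on majority cycles among voters with Euclidean preferences. Its proof uses the familiar decomposition of an antisymmetric function into terms of rank two; see Balduzzi and others [3].

Hirsch, Papadimitriou and Vavasis [8] proved that finding a fixed point of a general Lipschitz map takes exponentially many evaluations. Babichenko [2] treated randomized procedures, and Rubinstein [17] treated the Euclidean norm. We borrow their device of a long hidden tube with a reverse current around it. Their results do not apply directly to graded responses, since a response with four grades has only three free scalar functions, all bounded, however large $d$ may be.

### 1.3 Summary of Results

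Chapter 2 shows that concave quantiles are compatible with a positive multiple of any smooth antisymmetric comparison function. The maximum of the mean can be placed anywhere at the same time.

Chapter 3 constructs a field with a hidden zero from three bounded functions.

Chapter 4 proves the division between three and four grades for the class of Definition (4.1). The lower bound holds even if the whole law of $Y(x)$ is revealed at each level tried. The chapter also gives two exponential separations between numerical observations and sign procedures.

Chapter 5 shows that, for a fixed number of grades, a random choice of level that is locally almost unbeatable can be found at a cost polynomial in $d$.

## CHAPTER 2. RESPONSES WITH CONCAVE QUANTILES

### 2.1 A Formula for the Comparison Function

A dot will denote differentiation in $t$. For smooth functions on $[0,1]$ that vanish at both ends, put

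$$\omega(f,g)=\int_0^1\dot f g\,dt .$$

This form is antisymmetric.

Suppose $T(x)$ has distribution function $t-D(x,t)$ on $[0,1]$, where $D(x,0)=D(x,1)=0$ and $|\dot D|<1$. Write $D_x=D(x,\cdot)$. Then

$$P[T(x)>T(x')]=\int(t-D_{x'})(1-\dot D_x)\,dt,$$

and integration by parts gives

$$\tfrac12\pi(x,x')=\int D_x\,dt-\int D_{x'}\,dt+\omega(D_x,D_{x'}). \tag{2.1}$$

Let $J=[3/8,5/8]$.

**Lemma (2.1):** Let $A$ be smooth and antisymmetric on $B_2\times B_2$. There is a smooth $G(x,t)$, vanishing for $t\notin J$, such that

$$\int G_x\,dt=0,\qquad \omega(G_x,G_{x'})=A(x,x').$$

*Proof:* Extend $A$ smoothly so that it is periodic in $x'$. Expand it as $\sum_j c_j(x)\phi_j(x')$, where the $\phi_j$ are the real trigonometric functions in order of frequency. Every $C^m$ norm of $c_j$ decreases faster than any power of $j$, and every $C^m$ norm of $\phi_j$ grows at most like a power.

Choose integers $m_j\to\infty$ so slowly that $\|c_j\|_{C^{m_j}}\le j^{-2m_j}$ for large $j$. Put $a_j=j^{m_j}c_j/2$ and $b_j=j^{-m_j}\phi_j$. Both sequences decrease faster than any power in every $C^m$ norm. By antisymmetry,

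$$A(x,x')=\sum_j\big[a_j(x)b_j(x')-b_j(x)a_j(x')\big]. \tag{2.2}$$

Take a nonzero smooth $u$ of compact support with $\int u=0$, and put $\tilde u=\dot u/\int\dot u^2$. Then $\int\tilde u=0$ and $\omega(u,\tilde u)=1$. These relations survive an increasing affine change of $t$.

Place copies $(u_j,\tilde u_j)$ of this pair in disjoint subintervals of $J$ whose lengths are proportional to $j^{-2}$. Their derivatives grow like powers of $j$, so

$$G(x,t)=\sum_j\big[a_j(x)u_j(t)+b_j(x)\tilde u_j(t)\big]$$

is smooth. By (2.2) it has the required properties. ∎

If $A$ is given in the form (2.2) with two terms, we use those terms directly. Then $G$ and its derivatives of order at most two are bounded by $C$ times the corresponding bounds for the $a_j$ and $b_j$.

### 2.2 Realization of an Arbitrary Comparison Function

**Theorem (2.1):** Let $A$ be smooth and antisymmetric on $B_2\times B_2$, and let $\theta_0\in B_2$. There are a number $\kappa>0$ and a response with continuous laws on $[-1,0]$ such that

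a. $\pi=\kappa A$;

b. for each $q\in(0,1)$, the $q$-quantile of $Y(x)$ is a smooth function of $x$ with negative definite Hessian;

c. the mean $M$ is concave and has its maximum at $\theta_0$.

Moreover, let $\Lambda\ge2$ bound the function $G$ of Lemma (2.1) and its derivatives of order at most two. For any $\lambda\ge(d\Lambda)^C$ one can have $\kappa=2\lambda^{-12}$ and

$$\big|M(x)-M(\theta_0)+\mu|x-\theta_0|^2\big|\le e^{-\lambda/9}, \tag{2.3}$$

where $\mu\ge\lambda^{-5}/2$ depends only on $\lambda$.

*Proof:* We add to a small multiple of $G$ a larger term that determines the shape of the quantiles and contributes nothing to (2.1).

Choose smooth functions $\beta$, $m$ and $v$ on $[0,1]$, each unchanged by $t\mapsto1-t$, as follows.

- $\beta$ is positive on $(0,1)$, equals $t$ on $[0,1/8]$, and is constant on $J$.
- $m$ equals $t$ on $[0,1/8]$, is constant on $J$, and has integral zero.
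- $v$ takes values in $\mathbb R^d$ and vanishes outside $[1/8,3/8]\cup[5/8,7/8]$. It satisfies $\int v=0$ and $\int vv^{\mathsf T}=(\int\beta)I$.

For the coordinates of $v$, take rescaled and symmetrized copies of one function of integral zero, with disjoint supports. Then $|v|$, $|\dot v|$ and $|\ddot v|$ are at most $Cd^3$.

Put $\delta=\lambda^{-2}$. For a vector $\xi$ with $|\xi|\le5$, to be chosen later, define

$$D^0(x,t)=\delta\,v\cdot x+\delta^2\big[(v\cdot x)^2-\beta|x|^2+m\,\xi\cdot x\big],\qquad D=D^0+\delta^3G .$$

In this proof every constant in an $O(\cdot)$ is bounded by a fixed polynomial in $d$ and $\Lambda$. Thus each requirement that $\lambda$ be large is met when $\lambda\ge(d\Lambda)^C$.

For large $\lambda$ we have $|\dot D|\le1/2$. Let $T(x)$ have distribution function $t-D(x,t)$, and put

$$Y(x)=-\exp\{-\lambda T(x)\}.$$

The responses $Y$ and $T$ have the same comparison function.

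*Part (a).* The conditions on $v$ and $m$ give $\int D^0_x\,dt=0$. The function $D^0_{x'}$ is even about $t=1/2$ and $\dot D^0_x$ is odd, so $\omega(D^0_x,D^0_{x'})=0$. Since $\dot D^0$ vanishes on $J$, we also have $\omega(D^0_x,G_{x'})=0$ for all $x,x'$. Therefore (2.1) gives $\pi=2\delta^6A$.

*Part (b).* The $q$-quantile $Q(x)$ of $T(x)$ lies in $(0,1)$ and solves $Q-D(x,Q)=q$. Differentiation in $x$ gives, at $t=Q(x)$,

$$(1-\dot D)\nabla Q=\nabla D,$$

$$(1-\dot D)\nabla^2Q=\nabla^2D+\nabla\dot D\,\nabla Q^{\mathsf T}+\nabla Q\,\nabla\dot D^{\mathsf T}+\ddot D\,\nabla Q\nabla Q^{\mathsf T}.$$

The functions $v$ and $G$ vanish near the ends of $[0,1]$, where $m=\beta$. Hence $\dot D$ and $\ddot D$ are $O(\delta)$, $v=O(\beta)$, and

$$\nabla Q=\delta v+O(\delta^2\beta),\qquad \nabla\dot D=\delta\dot v+O(\delta^2),\qquad \nabla^2D=2\delta^2(vv^{\mathsf T}-\beta I)+O(\delta^3\beta).$$

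It follows that

$$\nabla^2Q-\lambda\nabla Q\nabla Q^{\mathsf T}=\delta^2\big[(2-\lambda)vv^{\mathsf T}+\dot vv^{\mathsf T}+v\dot v^{\mathsf T}-2\beta I\big]+O(\lambda\delta^3\beta). \tag{2.4}$$

For every vector $y$,

$$2(v\cdot y)(\dot v\cdot y)\le\beta|y|^2+\beta^{-1}|\dot v|^2(v\cdot y)^2 .$$

So the matrix in brackets is at most $-\beta I$ once $\lambda\ge2+\sup|\dot v|^2/\beta$. The remainder in (2.4) is $O(\delta^2\beta/\lambda)$. Thus (2.4) is negative definite for large $\lambda$, for all $x$ and $q$ at once.

The $q$-quantile of $Y(x)$ is $-e^{-\lambda Q}$. Its Hessian is (2.4) multiplied by $\lambda e^{-\lambda Q}$, which proves (b).

*Part (c).* The mean is the integral of the quantiles, so it is concave. Also

$$M(x)=\text{const}+\int_0^1\lambda e^{-\lambda t}D(x,t)\,dt .$$

The interval $[0,1/8]$ contributes $\mu(\xi\cdot x-|x|^2)$, where

$$\mu=\delta^2\int_0^{1/8}\lambda te^{-\lambda t}\,dt\ge\lambda^{-5}/2 .$$

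The rest of the integral and its gradient are $O(e^{-\lambda/8})$. It involves $\xi$ only through a term $\mu'\xi\cdot x$ with $\mu'=O(e^{-\lambda/8})$. The equation $\nabla M(\theta_0)=0$ therefore reads

$$(\mu+\mu')\xi=2\mu\theta_0+O(e^{-\lambda/8}),$$

with a right side free of $\xi$. For large $\lambda$ its solution has $|\xi|\le5$. This choice gives (c) and (2.3). ∎

Taking $A=0$ gives a response with strictly concave quantiles for which every comparison is the toss of a fair coin.

**Corollary (2.1):** Let $g$ be any smooth vector field on $B_2$. There is a response with strictly concave quantiles whose drift is a positive multiple of $g$.

*Proof:* Take $A(x,x')=(x-x')\cdot(g(x)+g(x'))/2$. ∎

### 2.3 A Stronger Shape Condition

For the laws just constructed, concavity of the quantiles says that $P[Y(x)>y]$ has convex upper level sets as a function of $(x,y)$. Theorem (2.1) cannot be extended to the following logarithmically concave case.

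**Lemma (2.2):** Suppose $P[Y(x)>y]$ is log-concave in $(x,y)$, each $Y(x)$ has a log-concave density $f_x$, and $\pi$ is continuously differentiable. Then some $\theta\in B_2$ satisfies $\pi(\theta,x)\ge0$ and $(\theta-x)\cdot h(x)\ge0$ for all $x$.

*Proof:* By Prékopa's theorem [16], integrating out a variable preserves log-concavity. So

$$1+\pi(x,x')=2\int P[Y(x)>y]f_{x'}(y)\,dy$$

is log-concave in $x$. Comparison with the tangent plane at $x'$ gives

$$\log(1+\pi(x,x'))\le(x-x')\cdot h(x').$$

By Brouwer's theorem some $\theta$ equals the projection of $\theta+h(\theta)$ on $B_2$. Then $(x-\theta)\cdot h(\theta)\le0$, so $\pi(x,\theta)\le0$ for all $x$. Applying the displayed inequality to the pair $(\theta,x)$ gives the second assertion. ∎

## CHAPTER 3. A FIELD WITH A HIDDEN ZERO

### 3.1 Statement

For a real function $z$ and a complex function $\psi=\psi_1+i\psi_2$, put

$$A(x,x')=z(x)-z(x')+\psi_2(x)\psi_1(x')-\psi_1(x)\psi_2(x'). \tag{3.1}$$

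The corresponding drift is

$$H=\nabla z+\operatorname{Im}(\bar\psi\nabla\psi),$$

a form known in fluid mechanics as a Clebsch representation.

The gradient of a bounded function cannot point steadily forward along a very long curve. The second term can: if $s$ is the parameter of the curve, the bounded function $\psi=e^{iKs}$ contributes $K\nabla s$.

**Theorem (3.1):** There are absolute constants $\rho_0>0$ and $C_0$ with the following property. For $d\ge4$ and $0<\rho\le\rho_0$ there is a family of smooth pairs $(z,\psi)$ on $B_2$, each with a point $\theta$ of norm $1/2$, such that

a. $z$, $\psi_1$, $\psi_2$ and their gradients and Hessians are bounded by $\rho^{-C_0}$;

b. $A(\theta,x)>0$ for $x\ne\theta$;

c. $|H(x)|\ge\rho^5|x-\theta|$ on $B_2$, and $H(x)=-x$ for $|x|\ge1$;

d. no sequential procedure, randomized or not, that is told $(z,\psi)$ at no more than $\rho^{-d/40}$ levels locates $\theta$ for every member of the family.

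The proof occupies the rest of this chapter. We take $\rho_0$ as small as the estimates require.

### 3.2 The Curve

Put $N=\lfloor\rho^{-(d-3)/8}\rfloor$. Then $N-2\ge\rho^{-d/40}$. Let $v_1,\dots,v_N$ be independent and uniform on the unit sphere.

The squared distance of such a vector from a fixed three-dimensional subspace has the beta law with parameters $(d-3)/2$ and $3/2$. Hence, for any subspace $W$ of dimension at most three,

$$P[\operatorname{dist}(v_i,W)\le\rho]\le(C\rho)^{d-3}. \tag{3.2}$$

Call the sequence *admissible* if each $v_i$ is farther than $\rho$ from the span of any three others. This fails with probability at most $N^4(C\rho)^{d-3}\le1/100$. The family will have one member for each admissible sequence.

Fix a smooth function $R$ of period one, with values in $[1/6,1/2]$, such that $R(s)=1/3+s$ for $|s|\le1/8$. Fix a smooth $\varphi$ that equals $0$ on $[0,1/8]$, equals $\pi/2$ on $[7/8,1]$, and has positive derivative in between.

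With $f_1,\dots,f_N$ the standard basis of $\mathbb R^N$, define

$$\Gamma(s)=\begin{cases}(s-2/3)f_1,&0\le s\le1,\\ R(s)\big[\cos\varphi(s-i)\,f_i+\sin\varphi(s-i)\,f_{i+1}\big],&i\le s\le i+1,\ \ 1\le i<N,\\ (s-N+1/3)f_N,&N\le s\le N+1/2 .\end{cases}$$

This curve runs outward along one axis and then turns toward the next. It is smooth and one-to-one, and $\Gamma'\ne0$. For $s\ge1$, either $\Gamma$ and $\Gamma'$ are linearly independent, or $\Gamma'$ is a positive multiple of $\Gamma$. So no convex combination of them vanishes.

Points whose parameters differ by at least four have disjoint supports, and the later one has norm at least $1/6$. Up to a shift of indices, all shorter arcs lie in finitely many fixed compact arcs. By compactness, the quantities

$$|\Gamma(s)-\Gamma(s')|/\min(|s-s'|,1)\qquad\text{and}\qquad|\Gamma(s)+\ell\,\Gamma'(s)|\quad(s\ge1,\ \ell\ge0)$$

are bounded below by a positive absolute constant.

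Let $V$ be the linear map with $Vf_i=v_i$, and put $\gamma=V\Gamma$. For an admissible sequence, $\rho|y|/2\le|Vy|\le2|y|$ whenever $y$ has at most four nonzero coordinates. Thus, for an absolute $c_0>0$,

$$|\gamma(s)-\gamma(s')|\ge c_0\rho\min(|s-s'|,1),\qquad|\gamma'|\ge c_0\rho, \tag{3.3}$$

$$|\gamma(s)+\ell\,\gamma'(s)|\ge c_0\rho\qquad(s\ge1,\ \ell\ge0). \tag{3.4}$$

Also $|\gamma|\le5/6$, the first three derivatives of $\gamma$ are bounded by $C$, and $\gamma(2/3)=0$. Put

$$s_*=N+1/6,\qquad\theta=\gamma(s_*)=v_N/2 .$$

Let $\tau=\rho^4$, and let $r(x)$ be the distance from $x$ to the curve. Suppose $r(x)<6\tau$. By (3.3), the parameters with $|x-\gamma(s)|\le6\tau$ lie in an interval of length $C\rho^3$. On that interval the second derivative of $|x-\gamma(s)|^2/2$ is

$$\Delta=|\gamma'|^2-(x-\gamma)\cdot\gamma''\in\big[\,|\gamma'|^2/2,\ 2|\gamma'|^2\,\big].$$

So the nearest point has a unique parameter $s(x)$. Where $s(x)$ is not an endpoint, the implicit function theorem shows that it is smooth, and

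$$\nabla s=\gamma'/\Delta,\qquad r\nabla r=x-\gamma(s),\qquad\nabla s\perp\nabla r .$$

In particular $|\nabla s|\ge1/C$. Fix an absolute constant $K\ge3$ with $K|\nabla s|\ge3$.

One more differentiation shows that $\nabla s$ and $\nabla^2s$ are bounded by $\rho^{-C}$. The same holds for $\nabla^2r$ where $r\ge\tau$. These bounds do not involve $d$.

### 3.3 The Field

Fix smooth functions $g,\chi_+,\chi_-$ from $[0,\infty)$ to $[0,1]$ as follows. They will always be evaluated at $r/\tau$.

- $g$ is nonincreasing, equals 1 on $[0,1]$, vanishes on $[4,\infty)$, and has $g'\le-1/4$ on $[2,3]$.
- $\chi_+$ equals 1 on $[0,2]$ and vanishes on $[5/2,\infty)$.
- $\chi_-$ equals 1 on $[3,4]$ and vanishes outside $(5/2,5)$.

Next choose smooth nonnegative functions $\alpha$ and $L$ on $[0,N+1/2]$. Both vanish near the endpoints, and their shapes on the two end segments do not depend on $N$.

- $\alpha\le1$. It equals 1 on $[1/3,N+1/20]$ and vanishes for $s\ge N+1/10$.
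- $L$ is nondecreasing on $[0,s_*]$ and equals 1 on $[1/3,N]$.
- The function $\zeta(s)=L(s)-(s-N+1/3)^2/2$ has positive derivative on $[N+1/20,s_*)$ and negative derivative on $(s_*,N+1/2]$. Also $\zeta''(s_*)<0$ and $\zeta(s_*)>L(N+1/20)$.

The last condition is met by letting $L$ rise steeply after $N$, letting $L'$ cross $s-N+1/3$ at $s_*$, and then bringing $L$ down to zero.

For $r<6\tau$, define

$$z=-\tfrac12|x|^2+L(s)\,g,\qquad\psi=\alpha(s)\big(\chi_+e^{iKs}+\chi_-e^{-iKs}\big). \tag{3.5}$$

Elsewhere put $z=-|x|^2/2$ and $\psi=0$. The profiles are constant for $r\le\tau$ and vanish for $r\ge5\tau$. So these functions are smooth, and (a) follows from Section 3.2.

*Proof of (b):* Since $\psi(\theta)=0$, we must show that $z(x)<z(\theta)=\zeta(s_*)$ for $x\ne\theta$. In the part of the tube with $N+1/20\le s<N+1/2$, we have $z\le\zeta(s)-r^2/2$. Everywhere else $z\le L(N+1/20)<\zeta(s_*)$. ∎

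*Proof of (c):* Since $\chi_+\chi_-=0$, in the tube we have

$$H=-x+\tau^{-1}Lg'\,\nabla r+\big[L'g+K\alpha^2(\chi_+^2-\chi_-^2)\big]\nabla s .$$

We show that at each point either $|H|\ge\tau$ or $|H|\ge|x-\theta|/C$. This suffices, because $|x-\theta|\le3$.

Case I: $r\ge5\tau$, or $s(x)$ is an endpoint. Here $H=-x$. In the first situation $|x|\ge r$, since the origin is on the curve. In the second, $|x|\ge1/2$. This case includes all $|x|\ge1$.

Case II: $r<5\tau$ and $1\le s\le N$. Here $L=\alpha=1$, $L'=0$ and $|x|\le1$.

- If $r/\tau\in[0,2]\cup[3,4]$, the component of $H$ along $\gamma'$ has modulus at least $K|\nabla s|-1\ge2$.
- If $r/\tau\in[2,3]$, the component along $\nabla r$ is at most $1-1/(4\tau)\le-1$.
- If $r/\tau\in[4,5]$, then $H=-x-\ell\gamma'$ for some $\ell\ge0$. By (3.4), $|H|\ge c_0\rho-5\tau\ge\tau$.

Case III: $r<5\tau$, and $0<s<1$ or $N<s<N+1/2$. Here $\gamma(s)=uv$, where $v$ is $v_1$ or $v_N$ and $u$ is $s-2/3$ or $s-N+1/3$. Thus $\nabla s=v$ and $x=uv+r\nabla r$.

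The component of $H$ along $\nabla r$ is at most $-r$. So we may assume $r\le\tau$, and then

$$H=(-u+L'+K\alpha^2)\,v-r\nabla r .$$

On the first segment the coefficient of $v$ is at least $1/3$. Indeed $L'\ge0$, while $-u\ge1/3$ for $s\le1/3$ and $\alpha=1$ afterward.

On the last segment the coefficient is at least $K-1$ for $s\le N+1/20$. Beyond that point it equals $\zeta'+K\alpha^2$, whose modulus is at least $|s-s_*|/C$ by the choice of $\zeta$ and $\alpha$. Since $|x-\theta|^2=(s-s_*)^2+r^2$ on this segment, the claim follows. ∎

### 3.4 The Number of Levels Required

*Proof of (d):* Consider a procedure using $n\le N-2$ levels, and draw $v_1,\dots,v_N$ as in Section 3.2.

Run the procedure in a modified experiment. Its $t$-th level $x_t$ is answered by (3.5), computed from the arc $s\le t+1$ alone. If that arc has no unique nearest point within distance $6\tau$, the answer is $z=-|x_t|^2/2$, $\psi=0$.

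This answer involves only $v_1,\dots,v_{t+1}$. By induction, $x_t$ depends only on $v_1,\dots,v_t$ and the procedure's own randomization. The final estimate is independent of $v_N$.

The unit vectors $v$ with $|\hat\theta-v/2|\le1/4$ lie in a cap of angular radius $30^\circ$. Such a cap has measure at most $1/6$. So the modified experiment succeeds with probability at most $1/6$.

For an admissible sequence, the true and modified experiments agree unless some $x_t$ of the modified experiment is within $6\tau$ of a point $\gamma(s)$ with $s\ge t+1$. By (3.4) such a point has norm at least $c_0\rho$. Then $x_t\ne0$, and $x_t/|x_t|$ is within $\rho$ of the plane spanned by $v_i$ and $v_{i+1}$ for some $i\ge t+1$.

That plane is uniformly distributed and independent of $x_t$. By (3.2) and rotation invariance, the total probability of these events is at most $N^2(C\rho)^{d-3}\le1/100$.

Conditional on admissibility, the true experiment therefore succeeds with probability at most $(1/6+1/100)/0.99<1/2$. The procedure fails for some member of the family. ∎

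## CHAPTER 4. THE COST OF LOCATING THE WINNER

### 4.1 Graded Responses

Let $Y(x)$ take the values $1,\dots,k$. Put $p_j(x)=P[Y(x)=j]$ and $S_j(x)=P[Y(x)>j]$, so that $S_0=1$ and $S_k=0$. In this chapter a prime denotes evaluation at $x'$. Since $P[Y>Y']=\sum_j(S'_{j-1}-S'_j)S_j$, we have

$$\pi(x,x')=\sum_{j=1}^{k-1}\big(S_jS'_{j-1}-S_{j-1}S'_j\big). \tag{4.1}$$

**Definition (4.1):** For $0<\varepsilon\le1$, the class $\mathcal C(k,d,\varepsilon)$ consists of the responses with $k$ grades such that

i. each $p_j$ is twice continuously differentiable, $p_j\ge1/(2k)$, and its gradient and Hessian are bounded by 1;

ii. there is a winner $\theta\in B_1$;

iii. $|h(x)|\ge\varepsilon|x-\theta|$ on $B_2$, and $x\cdot h(x)<0$ for $|x|\ge1$.

Let $n^*(k,d,\varepsilon)$ be the least number of comparisons with which a sign procedure can locate $\theta$ throughout the class.

Condition (iii) excludes flat regions and false rest points. It does not require the drift to point toward $\theta$.

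### 4.2 Two or Three Grades

**Theorem (4.1):** Let $k\in\{2,3\}$. The signed process, with suitable $a$ and $c$ and stopped at a random step, locates $\theta$ throughout $\mathcal C(k,d,\varepsilon)$ with at most $Cd^3\varepsilon^{-6}$ comparisons.

*Proof:* Formula (4.1) reduces to

$$\pi=S_1(1-S_2')-S_1'(1-S_2),$$

with $S_2=0$ when $k=2$. Put $U=\log\big(S_1/(1-S_2)\big)$. Then

$$h=S_1(1-S_2)\nabla U,\qquad1/9\le S_1(1-S_2)\le1 .$$

The function $U$ and its first two derivatives are bounded by $C$. By (iii), projection from $B_2$ to $B_1$ does not decrease $U$.

We now use the usual ascent argument, as in Ghadimi and Lan [7]. For $0<\eta\le1$, take

$$c=\eta/\sqrt d,\qquad a=\eta^4/d^2,\qquad n=\lceil d^2/\eta^6\rceil .$$

Each step has length at most one. By (1.1),

$$EU(X_{t+1})-EU(X_t)\ge\tfrac a2E|h(X_t)|^2-Cadc^2-Ca^2d/c^2 .$$

Sum over $t\le n$. For an independent index $T$ uniform on $\{1,\dots,n\}$, we obtain $E|h(X_T)|^2\le C\eta^2$. Hence $E|X_T-\theta|^2\le C\eta^2/\varepsilon^2$.

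Take $\eta$ to be a small multiple of $\varepsilon$ and apply Markov's inequality. The number of comparisons is at most $dn$. ∎

### 4.3 Four or More Grades

**Theorem (4.2):** There is an absolute constant $c_1>0$, and for each $k\ge4$ a number $\varepsilon_k>0$, such that for $d\ge4$ and $\varepsilon\le\varepsilon_k$,

$$\varepsilon^{-c_1d}\le n^*(k,d,\varepsilon)\le\varepsilon^{-Cd}.$$

The lower bound also holds for the number of levels used by a procedure that is told the whole law of $Y(x)$ at each level it tries.

*Proof:* Let $p^0=(1,\dots,1,2)/(k+1)$, with tail probabilities $S_j^0$. Write $S_j=S_j^0+D_j$ and $w_j=p_j^0+p_{j+1}^0$. Then (4.1) becomes

$$\pi=\sum_{j=1}^{k-1}w_j(D_j-D_j')+\sum_{j=2}^{k-1}\big(D_jD'_{j-1}-D_{j-1}D_j'\big). \tag{4.2}$$

Define $\rho$ by $\varepsilon=\rho^{2C_0+7}$, and put $\delta=\rho^{C_0+1}$. For a pair $(z,\psi)$ of Theorem (3.1), set $D_j=0$ for $j\ge4$. Determine $D_1,D_2,D_3$ from the nonsingular linear system

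$$D_2=\delta\psi_2,\qquad D_1-D_3=\delta\psi_1,\qquad\sum_jw_jD_j=\delta^2z . \tag{4.3}$$

The second sum in (4.2) is then $D_2(D_1'-D_3')-(D_1-D_3)D_2'$. Hence $\pi=\delta^2A$, with $A$ as in (3.1), and $h=\delta^2H$.

The $D_j$ and their first two derivatives are at most $C_k\rho$. So for small $\varepsilon$ we have a response satisfying (i). Parts (b) and (c) of Theorem (3.1) give (ii) and (iii), since $\delta^2\rho^5=\varepsilon$.

The law at $x$ is a known function of $z(x)$ and $\psi(x)$. A comparison can be simulated from the laws at two levels. By Theorem (3.1)(d), at least $\rho^{-d/40}/2\ge\varepsilon^{-c_1d}$ levels or comparisons are needed.

For the upper bound, note that $h(\theta)=0$ and that $h$ is Lipschitz with constant $C_k$. Thus a net of $(C_k/\varepsilon)^d$ points in $B_1$ contains a point where $|h|\le\varepsilon/20$.

By (1.1) and Hoeffding's inequality, $C_k(d/\varepsilon)^C$ comparisons per point estimate $h$ within $\varepsilon/20$ on the whole net, with probability at least $1/2$. The point with the smallest estimate then has $|h|\le3\varepsilon/20$. By (iii) it lies within $1/4$ of $\theta$. ∎

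Thus, from four grades on, a search of the whole region is optimal for this class apart from the constant in the exponent.

### 4.4 The Cost of Discarding the Magnitudes

In Theorem (4.2), numerical observations do not help. We now give responses for which they do.

**Theorem (4.3):** Let $d\ge4$. In each of the following families, one point $\theta$ is the maximizer of the mean, the winner, and the only zero of the drift.

a. There is a family of responses with values in $[-1,0]$, with all quantiles strictly concave, and with $|h(x)|\ge d^{-C}|x-\theta|$. On this family $d^C$ numerical observations locate $\theta$. Every sign procedure that locates $\theta$ throughout the family needs at least $d^{d/40}$ comparisons.

b. For $k\ge6$ and $\varepsilon\le\varepsilon_k$, there is a family in $\mathcal C(k,d,\varepsilon)$ whose means are exact concave paraboloids. On this family $C_kd^2\varepsilon^{-2}$ numerical observations locate $\theta$. Every sign procedure that locates $\theta$ throughout the family needs at least $\varepsilon^{-c_1d}$ comparisons.

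*Proof:* Case (a). Take $\rho=\rho_0/d$ in Theorem (3.1). The function (3.1) has the form (2.2) with the two pairs $(z,1)$ and $(\psi_2,\psi_1)$. So Theorem (2.1) applies with $\Lambda\le d^C$ and $\theta_0=\theta$, and with one value $\lambda=d^C$ for the whole family.

Then $\pi=2\lambda^{-12}A$. The stated properties of the response follow from Theorems (2.1) and (3.1).

The law of each sign depends only on $\pi$. It can therefore be simulated from $(z,\psi)$ at two levels. By Theorem (3.1)(d), at least $\rho^{-d/40}/2\ge d^{d/40}$ comparisons are needed.

With numerical observations, take $n$ of them at each level $\pm e_i$. Estimate $\theta_i$ by

$$\big(\bar Y(e_i)-\bar Y(-e_i)\big)/(4\mu).$$

By (2.3) the bias is at most $\lambda^5e^{-\lambda/9}$, and the variance is at most $\lambda^{10}/n$. So $n=Cd\lambda^{10}$ suffices.

Case (b). In the proof of Theorem (4.2), allow $D_{k-1}$ to be nonzero as well, and add to (4.3) the equation

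$$\sum_jD_j=-\delta^2|x-\theta|^2 .$$

The four equations are nonsingular, because $w_1=w_2=w_3\ne w_{k-1}$. We decrease $\varepsilon_k$ if necessary, so that (i) still holds.

Since $D_4=\dots=D_{k-2}=0$, the new function does not enter the second sum of (4.2). Thus $\pi=\delta^2A$ as before, and the lower bound for sign procedures is unchanged.

The mean is now

$$M(x)=1+\sum_{j\ge1}S_j=\text{const}-\delta^2|x-\theta|^2 .$$

The estimator of Case (a), with $\delta^2$ in place of $\mu$, is unbiased. It locates $\theta$ with $C_kd^2\delta^{-4}\le C_kd^2\varepsilon^{-2}$ observations. ∎

## CHAPTER 5. RANDOMIZED LEVELS

Theorem (4.2) concerns a single level at which the drift is small. The exponential dependence on $d$ disappears if the same kind of first-order condition is asked of a random level. For a distribution $\nu$ on levels, write $\pi(x,\nu)=\int\pi(x,x')\,d\nu(x')$. The procedure below is a local form of the double oracle method of McMahan, Gordon and Blum [13].

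**Theorem (5.1):** Let a response with $k$ grades satisfy condition (i) of Definition (4.1), and let $0<\eta\le1$. A sign procedure with at most $d^4(2/\eta)^{Ck}$ comparisons returns a finitely supported $\nu$ on $B_1$ such that, with probability at least $1/2$,

$$\pi(y,\nu)\le\eta+k|y-x|^2$$

for every $y\in B_1$ and every $x$ in the support of $\nu$.

*Proof:* We have $\pi(x,\nu)=\sum_jp_j(x)u_j$ with $|u_j|\le1$. So its Hessian in $x$ is bounded by $k$.

Begin with $\mathcal A=\{0\}$ and repeat the following steps.

1. Estimate $\pi$ on $\mathcal A\times\mathcal A$ within $\eta/10$ by an antisymmetric matrix $\hat\pi$.
2. By the minimax theorem, choose $\nu$ on $\mathcal A$ with $\hat\pi(x,\nu)\le0$ for all $x\in\mathcal A$. Equality holds on the support of $\nu$, by antisymmetry.
3. For each $x$ in the support, estimate $\nabla_x\pi(x,\nu)$ within $\eta/20$ by a vector $\hat g_x$. This is done by comparing the levels $x\pm ce_i$ with levels drawn from $\nu$.
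4. If some such $x$ and some $y\in B_1$ satisfy $\hat g_x\cdot(y-x)-\frac k2|y-x|^2>\eta/2$, add $y$ to $\mathcal A$. Otherwise stop.

Suppose all estimates have the stated accuracy. On stopping, Taylor's formula gives the conclusion.

When $y$ is added, Taylor's formula gives $\pi(y,\nu)\ge3\eta/10$, whereas $\pi(x',\nu)\le\eta/10$ for every earlier $x'\in\mathcal A$. So the probability vectors at the points of $\mathcal A$ are at mutual $\ell_1$ distance at least $\eta/5$. By a comparison of volumes there are at most $m=(11/\eta)^k$ of them. We end the procedure after $m$ rounds in any event.

Take $c=\eta/(Ck\sqrt d)$. There are at most $2m^3$ quantities to estimate. By Hoeffding's inequality, $Ck^2d^3\eta^{-4}\log(dm)$ comparisons for each make all of them accurate with probability at least $1/2$. ∎

The guarantee is local, and $\nu$ need not be concentrated near the winner.

## CHAPTER 6. SUMMARY AND SUGGESTIONS FOR FURTHER RESEARCH

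### 6.1 Summary

With two or three grades, the drift of the signed process ascends a function, and the winner is found at polynomial cost throughout $\mathcal C(k,d,\varepsilon)$. With four or more grades, at least four variables and small $\varepsilon$, the same class requires exponentially many observations of any kind.

For continuous responses, concavity of every quantile is compatible with a positive multiple of any smooth drift. It is also compatible with an exponential loss from discarding the magnitudes, even when the signed and the ordinary process have the same target.

### 6.2 Suggestions for Further Research

The lower bounds are worst-case statements, and their constants have not been optimized. The exact exponent in Theorem (4.2) is left open, as are the cases $d=2$ and $d=3$. The factor $\kappa$ of Theorem (2.1) is small, and it would be useful to know how large it can be.

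Theorem (4.3) assumes that each observation enters only one comparison. It does not cover an experimenter who keeps a specimen as a standard and compares many later outcomes with it. Theorem (4.2) applies to that experimenter as well.

## LIST OF REFERENCES

1. Akin, E. 2021. Generalized intransitive dice: mimicking an arbitrary tournament. J. Dyn. Games 8:1-20.
2. Babichenko, Y. 2016. Query complexity of approximate Nash equilibria. J. ACM 63(4), article 36.
3. Balduzzi, D., and others. 2019. Open-ended learning in symmetric zero-sum games. Proc. 36th Int. Conf. Machine Learning.
4. Cauwet, M.-L., and O. Teytaud. 2016. Noisy optimization: fast convergence rates with comparison-based algorithms. arXiv:1604.08459.
5. Debreu, G. 1974. Excess demand functions. J. Math. Econom. 1:15-21.
6. El Bakkali, T., R. Bouftini, Q. Zhang, and O. Saadi. 2026. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166.
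7. Ghadimi, S., and G. Lan. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23:2341-2368.
8. Hirsch, M. D., C. H. Papadimitriou, and S. A. Vavasis. 1989. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5:379-416.
9. Jamieson, K. G., R. D. Nowak, and B. Recht. 2012. Query complexity of derivative-free optimization. arXiv:1209.2434.
10. Johnson, M. A. 1969. On the Kiefer-Wolfowitz process and some of its modifications. University of North Carolina, Institute of Statistics Mimeo Series No. 644.
11. Kiefer, J., and J. Wolfowitz. 1952. Stochastic estimation of the maximum of a regression function. Ann. Math. Statist. 23:462-466.
12. McKelvey, R. D. 1976. Intransitivities in multidimensional voting models and some implications for agenda control. J. Econom. Theory 12:472-482.
13. McMahan, H. B., G. J. Gordon, and A. Blum. 2003. Planning in the presence of cost functions controlled by an adversary. Proc. 20th Int. Conf. Machine Learning.
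14. Moon, J. W., and L. Moser. 1967. Generating oriented graphs by means of team comparisons. Pacific J. Math. 21:531-535.
15. Ollivier, Y., L. Arnold, A. Auger, and N. Hansen. 2017. Information-geometric optimization algorithms: a unifying picture via invariance principles. J. Mach. Learn. Res. 18(18):1-65.
16. Prékopa, A. 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34:335-343.
17. Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. Proc. 57th IEEE Symp. Foundations of Computer Science.
18. Steinhaus, H., and S. Trybuła. 1959. On a paradox in applied probabilities. Bull. Acad. Polon. Sci. 7:67-69.
19. Wilde, D. J. 1964. Optimum seeking methods. Prentice-Hall, Englewood Cliffs, N. J.
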